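# Uniqueness and non-uniqueness in neural network regression for the Bermudan put

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapeyre and Lelong proved a strong law of large numbers for the Longstaff–Schwartz algorithm with neural network regression, assuming that the best network is unique as a function. We ask whether this assumption holds for the Bermudan put in the Black–Scholes model, with one hidden layer of $p$ neurons. For the ReLU activation, the regression at the last date before maturity has a unique solution, for all widths and market parameters. For the leaky ReLU, uniqueness fails. For almost every volatility and leak parameter, each interval of strikes contains a number of strikes, exponential in $p$, with several best networks. For each such discounted strike and an interval of interest rates, the Monte Carlo estimator almost surely has no limit. The cause is a subset sum problem in the orientations of the neurons.

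**Key words**: Bermudan options, regression methods, neural networks, free knot splines, law of large numbers.

## 1 Introduction

The algorithm of Longstaff and Schwartz (2001) builds an exercise policy by regressing future cash flows on the current state. When the regression is linear, its solution is an orthogonal projection and is therefore unique. This is the starting point of the convergence analysis of Clément et al. (2002).

Lapeyre and Lelong (2021) replaced the linear space by a set of neural networks, which is not convex. Since the best parameter cannot be unique, they assume that all the best parameters describe the same function. Under this assumption, called $(\mathcal H\text{-}4)$, they obtain a strong law of large numbers. Yeo (2023) carried their approach over to swing options. Kohler et al. (2010) and Zanger (2020) need no uniqueness, but their bounds contain the approximation error and do not say whether the estimator converges for a given architecture.

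It is known that some targets have several best networks (Kainen et al., 1999; Fernandez-Arjona and Filipović, 2020). We know of no work deciding $(\mathcal H\text{-}4)$ for a standard option. We study it for the first example of Lapeyre and Lelong, the one dimensional put, with the single hidden layer they found sufficient in practice.

The answer depends on the slope $\alpha$ of the activation function on the negative half line.

- If $\alpha=0$, the best network at the last date before maturity is always unique (Theorem 4.3).
- If $0<\alpha<1$, in particular for the value $0.3$ used in their experiments, every large width $p$ has a strike at which it is not. For almost every $\alpha$ and volatility, every interval contains at least $\big((1+\alpha)\alpha^{-\alpha/(1+\alpha)}-o(1)\big)^p$ such strikes (Theorem 4.4). The base is about $1.7$ when $\alpha$ is near $0.3$.
- At these discounted strikes, the law of large numbers itself fails for an interval of interest rates (Theorem 5.2).

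The main tool is a uniqueness theorem for the best linear spline with free knots. Barrow et al. (1978) proved such a theorem for the Lebesgue measure on a bounded interval, when the second derivative of the target is log-concave. See also Chow (1982), and Kieffer (1983) for the analogous result in quantization. We use their idea of exploiting log-concavity in the equations for the knots, and we add a monotonicity property with respect to the weight, which covers the lognormal law.

We now fix the model. The asset is $S_t=S_0\exp((r-\sigma^2/2)t+\sigma W_t)$, with $r\ge0$ and $\sigma>0$. The exercise dates $0<T_1<\dots<T_N=T$ are fixed and $N\ge2$. The discounted payoff is $Z_{T_n}=e^{-rT_n}(K-S_{T_n})_+$, and we write $\bar K=Ke^{-rT}$ for the discounted strike.

Section 2 identifies the splines which are networks, and Section 3 recalls the algorithm. Uniqueness is studied in Section 4 and the Monte Carlo approximation in Section 5.

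## 2 Preliminaries on shallow networks

Let $0\le\alpha<1$ and $\sigma_a(x)=\max(x,\alpha x)$. For $p\ge2$, we consider
$$\Phi_p(x;\theta)=c+\sum_{j=1}^p a_j\,\sigma_a(u_jx+b_j).$$
We denote by $\mathcal N_p$ the set of all these functions, restricted to $(0,\infty)$. The algorithm uses the parameters in $\Theta_p=\{|\theta|\le\gamma_p\}$.

A *spline* is a continuous piecewise affine function on $(0,\infty)$. We write $t_1<\dots<t_p$ for its knots, with $t_0=0$ and $t_{p+1}=\infty$. Its slope on the cell $(t_j,t_{j+1})$ is $\beta_j$, and its *kinks* are $\kappa_j=\beta_j-\beta_{j-1}$. For $J\subset\{1,\dots,p\}$, set
$$D_J(f)=(1+\alpha)\sum_{j\in J}\kappa_j-\beta_p+\alpha\beta_0 .$$
For $\alpha=0$, conditions of the following type appear in Dereich and Kassing (2022) and Jentzen and Riekert (2022).

**Lemma 2.1.** *A spline $f$ with exactly $p$ nonzero kinks belongs to $\mathcal N_p$ if and only if $D_J(f)=0$ for some $J$. We call such a $J$ a pattern of $f$.*

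*Proof.* Each neuron must produce exactly one knot. Up to a constant, a neuron with kink $\kappa$ at $t$ equals $\kappa[(x-t)_++\omega x]$. Here $\omega=\omega_+=\alpha/(1-\alpha)$ if its inner weight is positive, and $\omega=\omega_-=-1/(1-\alpha)$ otherwise. So $f$ is a network if and only if
$$f(x)=c+\sum_{j=1}^p\kappa_j\big[(x-t_j)_++\omega_jx\big],\qquad\omega_j\in\{\omega_+,\omega_-\},\tag{1}$$
that is, $\beta_0=\sum_j\omega_j\kappa_j$. Take $J=\{j:\omega_j=\omega_+\}$ and use $\sum_j\kappa_j=\beta_p-\beta_0$. ∎

Such a network has no knot in $(-\infty,0]$, so its restriction to $(0,\infty)$ determines it on $\mathbb R$.

## 3 The algorithm

### 3.1 Description of the algorithm

Starting from $\tau_N^p=T$, one chooses $\theta_n^p$ minimising $\mathbb E|\Phi_p(S_{T_n};\theta)-Z_{\tau^p_{n+1}}|^2$ over $\Theta_p$. Then $\tau_n^p=T_n$ if $Z_{T_n}\ge\Phi_p(S_{T_n};\theta_n^p)$, and $\tau_n^p=\tau_{n+1}^p$ otherwise. The Monte Carlo version replaces expectations by averages over $M$ independent paths and produces stopping times $\hat\tau_n^{p,(i)}$.

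Besides growth and moment conditions which hold here, Lapeyre and Lelong assume the following for all $p$ and $n$.

- $(\mathcal H\text{-}3)$: $\mathbb P(Z_{T_n}=\Phi_p(S_{T_n};\theta_n^p))=0$.
- $(\mathcal H\text{-}4)$: all the possible choices of $\theta_n^p$ give the same function.

They conclude that the average of the cash flows $Z^{(i)}_{\hat\tau_n^{p,(i)}}$ converges almost surely for every $n$. We study the date $n=N-1$ and the estimator
$$V^{p,M}=\frac1M\sum_{i=1}^MZ^{(i)}_{\hat\tau_{N-1}^{p,(i)}}.$$
It is the computed price of the put which can be exercised at $T_{N-1}$ and $T_N$.

### 3.2 Reduced variables

Set
$$X=e^{-rT_{N-1}}S_{T_{N-1}}/\bar K,\qquad Y=Z_T/\bar K,\qquad k=e^{r(T-T_{N-1})}.$$
Then $Z_{T_{N-1}}=\bar K(k-X)_+$. The variable $\log X$ is Gaussian, with variance $s^2=\sigma^2T_{N-1}$ and mean $m=\log(S_0/\bar K)-s^2/2$. Let $\mu$ be the law of $X$ and $w$ its density. Norms and inner products are those of $L^2(\mu)$.

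Let $v=\sigma\sqrt{T-T_{N-1}}$ and let $\mathsf N$ be the standard normal distribution function. We have $\mathbb E[Y|X]=\psi(X)$, where
$$\psi(x)=\mathsf N(-d_-)-x\,\mathsf N(-d_+),\qquad d_\pm=(\log x\pm v^2/2)/v.$$
The function $\psi$ is strictly convex and $(1-x)_+<\psi<1$. Its derivative $\psi'=-\mathsf N(-d_+)$ increases from $-1$ to $0$. Moreover,
$$\chi(x)=2+\frac{x\psi'''(x)}{\psi''(x)}\quad\text{and}\quad h(x)=\frac{xw'(x)}{w(x)}\quad\text{are strictly decreasing affine functions of }\log x.\tag{2}$$

A *best network* is a minimiser of $\|f-\psi\|$ over $\mathcal N_p$. This problem depends on $(K,r)$ only through $\bar K$, or equivalently through $m$.

We will see that best networks exist and have bounded representations, locally uniformly in $m$. In the original variables they read $S\mapsto\bar Kf(e^{-rT_{N-1}}S/\bar K)$, so the bound is also uniform in $r\ge0$. We say that $\gamma_p$ is *large* when it exceeds this bound. The solutions of the regression at $T_{N-1}$ are then exactly the best networks.

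## 4 Uniqueness of the neural network approximation

### 4.1 Affine regression on an interval

For $0\le a<b\le\infty$, let $\ell_{a,b}$ be the best affine approximation of $\psi$ in $L^2((a,b),\mu)$, and let $e=\psi-\ell_{a,b}$. We set
$$H(a,b)=\int_a^be^2\,d\mu,\qquad A(a,b)=e(a),\qquad B(a,b)=e(b)\quad(b<\infty).$$
For $a<c<b$, let $F(a,c,b)=\log B(a,c)-\log A(c,b)$. It vanishes exactly when the fits on $(a,c)$ and $(c,b)$ agree at $c$.

**Lemma 4.1.**

1. *The function $e$ has two zeros $z_1<z_2$ in $(a,b)$ and is positive outside $[z_1,z_2]$. The slope of $\ell_{a,b}$ lies in $(\psi'(a),\psi'(b))$. For every convex $\varphi$ of linear growth, $\int_a^be\varphi\,d\mu\ge0$, with strict inequality if $\varphi$ is not affine on $(a,b)$.*
2. *$F(a,c,b)$ decreases in $a$ and in $b$. The slope of $\ell_{a,b}$ increases in $a$.*
3. *The function $\lambda\mapsto F(\lambda a,\lambda c,\lambda b)$ has a positive derivative.*

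*Proof.* (1) Since $e$ is orthogonal to affine functions, it changes sign at least twice. Strict convexity gives the sign pattern, and Rolle's theorem gives the slope. Subtracting from $\varphi$ its affine interpolant at $z_1,z_2$ makes $e\varphi$ nonnegative without changing its integral. We also note that, by Jensen's inequality, the barycentre $\bar x$ of $\mu$ on $(a,b)$ lies in $(z_1,z_2)$.

(2) Let $q$ be the affine function such that $\int_a^bq\varphi\,d\mu=\varphi(a)$ for all affine $\varphi$. It is a positive multiple of
$$1-\frac{(\bar x-a)(x-\bar x)}{\operatorname{Var}(X\,|\,a<X<b)}.$$
So $q$ decreases. Since $\int_a^bq(x)(x-a)\,d\mu=0$, it vanishes at a point $x_0\in(\bar x,b)$.

Perturb the measure $1_{(a,b)}\mu$ in a direction $\dot\mu$. Differentiating the normal equations gives $\int_a^b\dot\ell\varphi\,d\mu=\int e\varphi\,d\dot\mu$ for affine $\varphi$. The residual at the point $a$ therefore has derivative
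$$-\int qe\,d\dot\mu.\tag{3}$$
Taking $\dot\mu=w(b)\delta_b$ gives $\partial_bA>0$. This argument only uses strict convexity and $w>0$, so the reflection $x\mapsto-x$ gives $\partial_aB<0$. Taking $\dot\mu=-w(a)\delta_a$ gives $\partial_a\ell_{a,b}=-e(a)w(a)q$, which has a positive slope.

(3) It is enough to differentiate at $\lambda=1$. Dilating the intervals amounts to replacing $\psi$ and $w$ by $\psi(\lambda\cdot)$ and $w(\lambda\cdot)$. We treat these two contributions in turn.

*Step 1: the target.* On $(c,b)$, the function $\psi$ is an affine function plus $\int_c^b(x-y)_+\psi''(y)\,dy$. Hence
$$A(c,b)=\int_c^bA_y\,\psi''(y)\,dy,$$
where $A_y$ is the residual at $c$ of the affine fit of $(x-y)_+$. It is bounded in $y$, and positive by the argument in (1). The derivative of $\lambda^2\psi''(\lambda y)$ at $\lambda=1$ is $\chi(y)\psi''(y)$. So the contribution to the derivative of $\log A(c,b)$ is an average of $\chi$ over $(c,b)$, which is less than $\chi(c)$. Likewise, the contribution to the derivative of $\log B(a,c)$ is greater than $\chi(c)$.

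*Step 2: the weight.* Here $\dot\mu=h\mu$. Let $e,q,z_1,z_2,x_0$ refer to the interval $(c,b)$, and let $Q(y)=\int_c^yqe\,d\mu$. Then $Q(c)=Q(b)=0$. By (3) and an integration by parts, the contribution to the derivative of $A$ is $\int_c^bQ(y)h'(y)\,dy$. We claim that $Q\ge0$.

The function $q(x)(x-c)$ is first positive, then negative, and has integral zero. So its integral over any $(t,b)$ is nonpositive. If $y\ge z_2$, the function $1_{\{x>y\}}e(x)/(x-c)$ is nonnegative and nondecreasing, and is thus a mixture of indicators $1_{\{x>t\}}$. It follows that $\int_y^bqe\,d\mu\le0$, that is, $Q(y)\ge0$.

Next, $Q(x_0)=\int_c^b q_+e\,d\mu\ge0$ by (1). We have $z_1<\min(x_0,z_2)$. The function $Q$ increases on $[c,z_1]$, decreases on $[z_1,\min(x_0,z_2)]$, and increases on $[x_0,z_2]$ if $x_0<z_2$. This proves the claim.

As $h$ decreases, the contribution to the derivative of $A$ is nonpositive. The reflection makes $h$ increasing, so the contribution to the derivative of $B$ is nonnegative. ∎

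### 4.2 Splines with free knots

On the compact set $0\le t_1\le\dots\le t_p\le\infty$, consider the continuous function
$$E(t)=\sum_{j=0}^pH(t_j,t_{j+1}),$$
with $H(a,a)=0$, and let $E_p$ be its minimum. Splitting a cell strictly decreases $E$, by Lemma 4.1(1). Hence $E_p<E_{p-1}$. On the boundary of the set, $E\ge E_{p-1}$. For interior $t$, we write $F_j(t)=F(t_{j-1},t_j,t_{j+1})$.

**Proposition 4.2.** *Let $p\ge1$.*

1. *If $F_j(t)\le0\le F_j(t')$ for all $j$, then $t\le t'$ coordinatewise.*
2. *The system $F_1=\dots=F_p=0$ has exactly one solution. The corresponding cellwise fit $g_p$ is the unique best approximation of $\psi$ by splines with at most $p$ knots. Its knots and slopes are real analytic in $(m,\sigma)\in\mathbb R\times(0,\infty)$.*
3. *A spline $f$ with at most $p$ knots and $\|f-\psi\|^2<E_{p-1}$ has exactly $p$ knots, and all its kinks are positive. This applies to $g_p$.*

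*Proof.* (1) Suppose that $\lambda=\max_it_i/t_i'>1$, the maximum being attained at $j$. Then $t\le\lambda t'$, with equality in coordinate $j$. Lemma 4.1 gives $F_j(t)\ge F_j(\lambda t')>F_j(t')$, a contradiction.

(2) The minimisers of $E$ are interior, and
$$\partial_{t_j}E=\big(B(t_{j-1},t_j)^2-A(t_j,t_{j+1})^2\big)w(t_j).$$
As $A$ and $B$ are positive, every minimiser solves the system, and its cellwise fit is continuous. Uniqueness follows from (1).

By Lemma 4.1, the matrix $(t_i\,\partial F_j/\partial t_i)_{j,i}$ has nonpositive off-diagonal entries and positive row sums, so it is invertible. In the variable $\log x$, the integrals defining $F_j$ have analytic integrands. These keep Gaussian tails under small complex changes of the parameters, so $F_j$ is analytic in $(t,m,\sigma)$. The implicit function theorem concludes.

(3) A spline with fewer than $p$ knots has squared error at least $E_{p-1}$. Suppose that $\kappa_j<0$. Then $f$ is concave on $(t_{j-1},t_{j+1})$. With $\ell$ and $e$ referring to this interval, Lemma 4.1(1) gives
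$$\int_{t_{j-1}}^{t_{j+1}}(\psi-f)^2d\mu\ge H(t_{j-1},t_{j+1})+2\int_{t_{j-1}}^{t_{j+1}}e\,(\ell-f)\,d\mu\ge H(t_{j-1},t_{j+1}).$$
The total squared error is again at least $E_{p-1}$. ∎

### 4.3 The ReLU activation

**Theorem 4.3.** *Let $\alpha=0$. For every $p\ge2$ and all market parameters, there is exactly one best network. If $\gamma_p$ is large, $(\mathcal H\text{-}3)$ and $(\mathcal H\text{-}4)$ hold at $T_{N-1}$.*

*Proof.* Modify $E$ by fitting a constant on the last cell, and call the result $E^\flat\ge E$. The spline $g_{p-1}$ decreases and crosses zero in its last cell, and $\max(g_{p-1},0)$ is strictly closer to $\psi$. Hence $\min E^\flat<E_{p-1}$, and the minimisers of $E^\flat$ are interior.

They solve the system of Proposition 4.2, with $A(c,\infty)$ replaced by
$$A^\flat(c)=\psi(c)-\mathbb E[\psi(X)\,|\,X>c]=\int_c^\infty\mathbb E[\min(X,y)-c\,|\,X>c]\,\psi''(y)\,dy>0.$$
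Lemma 4.1(3) remains true. In Step 1, the kernel is again positive. In Step 2, the contribution of the weight is $-\operatorname{Cov}(\psi(X),h(X)\,|\,X>c)$, which is nonpositive because both functions decrease. The comparison argument of Proposition 4.2 then shows that $E^\flat$ has a single minimiser, which consequently depends continuously on $m$. Its cellwise fit $g^\flat$ is a spline with $\beta_p=0$, so it is a network with pattern $\emptyset$.

Let $f$ be a network at least as close to $\psi$ as $g^\flat$. By Proposition 4.2(3) and Lemma 2.1, its last slope is $\sum_{j\in J}\kappa_j\ge0$. As $\psi$ decreases, its unique best nondecreasing affine fit on a cell is a constant. Therefore $f=g^\flat$.

Finally, the slopes of $g^\flat$ lie in $(-1,0)$, except on the last cell where $g^\flat$ is a positive constant. So $g^\flat(x)=(k-x)_+$ has finitely many solutions. ∎

In particular, for ReLU networks and $N=2$, the law of large numbers of Lapeyre and Lelong holds for every put when $\gamma_p$ is large.

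### 4.4 The leaky ReLU activation

In the rest of this section, $0<\alpha<1$. We call $\bar K$, or the corresponding $m$, *critical* if there are at least two best networks. Let $\mathcal C_p$ be the set of critical discounted strikes.

**Theorem 4.4.**

1. *For every $\sigma>0$ and $\alpha\in(0,1)$, the set $\mathcal C_p$ is nonempty for all large $p$.*
2. *For every $\sigma$ outside a countable set, and every $\alpha$ outside a countable set depending on $\sigma$, every nonempty open interval $I\subset(0,\infty)$ satisfies*
$$\liminf_{p\to\infty}\ \big(\#(\mathcal C_p\cap I)\big)^{1/p}\ \ge\ (1+\alpha)\,\alpha^{-\alpha/(1+\alpha)}>1.$$

In the second case, if $\gamma_p$ grows fast enough, $(\mathcal H\text{-}4)$ fails on a dense set of strikes, whatever the interest rate and the number of dates. The proof relies on three lemmas.

**Lemma 4.5.** *Best networks exist and have $p$ positive kinks. When $m$ ranges over a compact set, their knots stay in a compact subset of $\{0<t_1<\dots<t_p<\infty\}$ and their coefficients stay bounded. A best network $f$ satisfies*
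$$\int_{t_j}^{t_{j+1}}(\psi-f)\,d\mu=0,\qquad0\le j\le p.\tag{4}$$
*If it has two different patterns, then $f=g_p$.*

*Proof. Step 1.* We show that some network has squared error less than $E_{p-1}$. Write $g_{p-1}$ as the sum of $p-1$ neurons, a constant and a linear term $\delta x$.

If $\delta=0$, add the neuron $\kappa[(x-t)_++\omega_+x]$, with $t$ inside a cell and $\kappa>0$ small. This decreases the error by Lemma 4.1(1).

If $\delta\ne0$, we can write $\delta=\kappa(1+\omega)$ with $\kappa>0$ and $\omega\in\{\omega_+,\omega_-\}$, because $1+\omega_-<0<1+\omega_+$. Then $\delta x+\kappa(t-x)_+$ is a single neuron up to a constant, so $g_{p-1}+\kappa(t-\cdot)_+\in\mathcal N_p$. As $\psi-g_{p-1}$ is positive at $0$, this network is strictly better than $g_{p-1}$ for small $t$.

*Step 2.* The infimum of the squared error over $\mathcal N_p$ is upper semicontinuous in $m$, and $E_{p-1}$ is continuous. On a compact set of values of $m$, we may thus restrict to networks with squared error at most $E_{p-1}-\varepsilon$, for some $\varepsilon>0$. They have $p$ positive kinks by Proposition 4.2(3). Their knots satisfy $E(t)\le E_{p-1}-\varepsilon$, and so stay away from the boundary. The functions $1,x,(x-t_j)_+$ are then uniformly linearly independent in $L^2(\mu)$, which bounds the coefficients. Existence follows by compactness.

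*Step 3.* Let $R=\psi-f$. Differentiating the error with respect to $c$, $t_j$ and $\kappa_j$ in (1) gives
$$\langle R,1\rangle=0,\qquad\langle R,1_{\{x>t_j\}}\rangle=0,\qquad\langle R,(x-t_j)_+\rangle=-\omega_j\langle R,x\rangle.$$
The first two equations give (4). If $f$ has two patterns, the third holds for some $j$ with both values of $\omega_j$, so $\langle R,x\rangle=0$. Then $R$ is orthogonal to every function which is affine on each cell. Thus $f$ is the cellwise fit of $\psi$. Since it is continuous, Proposition 4.2(2) gives $f=g_p$. ∎

We now write $D_J(m)$ for $D_J(g_p)$, which is continuous in $m$. If $D_J(m)=0$, then $g_p$ is a network, and so it is the only best network.

**Lemma 4.6.** *Let $m_1<m_2$. Assume that some $D_J$ vanishes at $m_1$ and some $D_J$ vanishes at $m_2$, but that none vanishes at both. Assume also that no two of the $D_J$ have a common zero in $(m_1,m_2)$. Then $(m_1,m_2)$ contains a critical point.*

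*Proof.* Otherwise there is a unique best network $f^m$ for each $m\in[m_1,m_2]$. By the compactness in Lemma 4.5, its knots and coefficients are continuous in $m$. The sets
$$\{m\in(m_1,m_2):D_J(f^m)=0\}$$
are relatively closed and cover the interval. They are disjoint by the last assertion of Lemma 4.5 and our assumption. By connectedness, one of them is the whole interval. The corresponding $D_J$ then vanishes at both ends, a contradiction. ∎

**Lemma 4.7.** *The slopes and kinks of $g_p$ have the following properties.*

1. *For fixed $p$ and $\sigma$, all the slopes tend to $-1$ as $m\to-\infty$.*
2. *For fixed $p$, the functions $\kappa_1,\dots,\kappa_p$ of $(m,\sigma)$ are linearly independent.*
3. *For fixed $m$ and $\sigma$, we have $\beta_0\to-1$, $\beta_p\to0$ and $\max_j\kappa_j\to0$ as $p\to\infty$. Moreover, if $m\ne m'$,*
$$\liminf_{p\to\infty}\sum_{j=1}^p|\kappa_j(m)-\kappa_j(m')|>0.$$

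*Proof.* (1) The slope of $\ell_{a,b}$ is the mean of $(\psi(x)-\psi(y))/(x-y)$ under the probability on $(a,b)^2$ with density proportional to $(x-y)^2w(x)w(y)$. Up to a constant, $w$ depends on $m$ through the factor $x^{m/s^2}$. As $m\to-\infty$, this probability concentrates at $(a,a)$ and the barycentre of the cell tends to $a$. So $\ell_{a,b}$ tends to the tangent of $\psi$ at $a$.

Fix any interior $t'$. The terms $A$ tend to zero and the terms $B$ have positive limits, so all $F_j(t')$ are eventually positive. Proposition 4.2(1) gives $t_p\le t_p'$, and Lemma 4.1(2) gives $\limsup\beta_p\le\psi'(t'_p)$. We conclude by letting $t'_p\to0$, since $-1<\beta_j\le\beta_p$.

(2) Take $m=v^2/2$ and let $\sigma\to\infty$. The ratio $\rho=s/v$ is fixed. Write $X=\exp(v^2/2+sG)$ with $G$ standard normal, and $t_j=\exp(v^2/2+sy_j)$. By Mills' ratio and dominated convergence,
$$\psi(X)=\mathsf N(-\rho G)-X\,\mathsf N(-\rho G-v)\longrightarrow\mathsf N(-\rho G)\quad\text{in }L^2.$$

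Pass to a subsequence along which $y_j\to y_j^*\in[-\infty,\infty]$. On a cell whose limit is not degenerate, the restriction of $X$, normalised in $L^2$, concentrates at the right end and tends weakly to zero. So the error of the affine fit converges to the error of the best constant fit of $\mathsf N(-\rho G)$. The same holds for any fixed partition in the variable $G$. Therefore $y^*$ is an optimal partition for the piecewise constant approximation of $\mathsf N(-\rho G)$. This function is strictly monotone, so the $y_j^*$ are finite and distinct.

For some constants $c,C>0$ and all $1\le j\le p$, we deduce that
$$|\beta_{j-1}|\ge|\psi'(t_j)|=\mathsf N(-\rho y_j-v)\ge\frac{c}{v\,t_j},\qquad|\beta_j|\le\operatorname{Var}(X\,|\,t_j<X<t_{j+1})^{-1/2}\le\frac{Ce^{-cs}}{t_j}.$$
The second bound uses the Cauchy–Schwarz inequality and $0<\psi<1$. Hence $\beta_j/\beta_{j-1}\to0$, and so $\kappa_{j+1}/\kappa_j\to0$. This excludes any linear relation.

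(3) Clearly $E_p\to0$. As $H$ is positive and increases with the interval, every fixed interval contains a knot for large $p$. Lemma 4.1(1) then gives the three limits, as well as
$$\max_j|\beta_j-\psi'(t_j)|\to0.\tag{5}$$

We next use the classical equidistribution of optimal knots (see McClure, 1975), of which we give a proof. Let $\Lambda_m$ have a derivative proportional to $((\psi'')^2w)^{1/5}$, with $\Lambda_m(1)=0$ and $\Lambda_m(2)=1$. Uniformly on compact sets, as $b-a\to0$,
$$H(a,b)\sim\frac{\psi''(a)^2w(a)(b-a)^5}{720}\sim C\,(\Lambda_m(b)-\Lambda_m(a))^5.$$
Consider consecutive knots $t_l,\dots,t_{l+n}$ with $t_l\to1$ and $t_{l+n}\to2$, and set $\xi_i=n(\Lambda_m(t_{l+i})-\Lambda_m(t_{l+i-1}))$. The mean of the $\xi_i$ tends to $1$. Comparing with knots equally spaced for $\Lambda_m$ shows that the mean of the $\xi_i^5$ is at most $1+o(1)$. So the mean of $(\xi_i-1)^2$ tends to zero, and
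$$\max_{0\le i\le n}|\Lambda_m(t_{l+i})-i/n|\to0.\tag{6}$$

Suppose now that $\sum_j|\kappa_j(m)-\kappa_j(m')|\to0$ along a subsequence. Then $\max_j|\beta_j(m)-\beta_j(m')|\to0$. By (5), $t_j(m)-t_j(m')\to0$ uniformly over the indices with $t_j(m)\in[1,2]$. Applying (6) to these indices, for both $m$ and $m'$, gives $\Lambda_m=\Lambda_{m'}$ on $[1,2]$. This is impossible, because the ratio of the two densities is a nonconstant power of $x$. ∎

*Proof of Theorem 4.4. Step 1: one critical point.* Fix $m^*$. By Lemma 4.7(3), $D_{\{1\}}(m^*)\to-\alpha$, so it is negative for large $p$. Fix such a $p$. By Lemma 4.7(1), $D_\emptyset(m)\to1-\alpha$ as $m\to-\infty$, so $D_\emptyset(m_0)>0$ for some $m_0<m^*$.

For $J\ne\emptyset$ we have $D_J>D_\emptyset$. Let $m_2$ be the first zero of $\min_{J\ne\emptyset}D_J$ after $m_0$. Then $D_\emptyset(m_2)<0$, and we let $m_1$ be the last zero of $D_\emptyset$ before $m_2$. Only $D_\emptyset$ vanishes at $m_1$, and no $D_J$ vanishes in $(m_1,m_2)$. Lemma 4.6 gives the first assertion.

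*Step 2: no common zeros.* Let $c\in\{-1,0,1\}^p$ be nonzero. By Lemma 4.7(2), the analytic function $\sum_jc_j\kappa_j(m,\sigma)$ is not identically zero. So it vanishes identically in $m$ for at most countably many $\sigma$. We exclude these values, for all $p$ and $c$.

For a remaining $\sigma$, the zeros in $m$ of all these functions form a countable set, which does not depend on $\alpha$. A common zero of $D_J$ and $D_{J'}$, with $J\ne J'$, must belong to this set. At each of its points, $D_J$ is an affine function of $\alpha$ whose value at $\alpha=0$ is $\sum_{j\in J}\kappa_j-\beta_p>0$. It vanishes for at most one $\alpha$. Hence, for $\alpha$ outside a countable set, no two of the $D_J$ have a common zero, whatever $p$.

For these parameters, Lemma 4.6 has the following consequence. If $n$ different functions $D_J$ vanish in an interval, this interval contains at least $n-1$ critical points.

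*Step 3: counting.* Let $m\ne m'$ correspond to two points of $I$, with kinks $\kappa_j$ and $\kappa_j'$. Set $a=\alpha/(1+\alpha)$. By Lemma 4.7(3), uniformly in $J$,
$$\frac{D_J(m)}{1+\alpha}=\sum_{j\in J}\kappa_j-a+o(1),\qquad\frac{D_J(m')}{1+\alpha}=\sum_{j\in J}\kappa'_j-a+o(1),$$
and $\delta_p=\sum_j|\kappa'_j-\kappa_j|$ stays away from zero. For a small $\varepsilon>0$, put
$$\zeta_j=\operatorname{sign}(\kappa_j'-\kappa_j),\qquad\bar\zeta=\frac12\sum_j\zeta_j(\kappa_j+\kappa_j'),\qquad\pi_j=a+\varepsilon(\zeta_j-\bar\zeta).$$
Then $|\pi_j-a|\le2\varepsilon$.

Draw $J$ at random, including each $j$ independently with probability $\pi_j$. As the kinks add up to $1+o(1)$, the two sums above have means $a-\varepsilon\delta_p/2+o(1)$ and $a+\varepsilon\delta_p/2+o(1)$. Their variances are at most the largest kink, which tends to zero. So $D_J(m)<0<D_J(m')$ with probability tending to one.

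Let $\mathsf h(u)=-u\log u-(1-u)\log(1-u)$, and let $\mathsf h_\varepsilon$ be its minimum on $[a-2\varepsilon,a+2\varepsilon]$. The logarithm of the probability of the set drawn is a sum of $p$ bounded independent variables, with mean at most $-p\mathsf h_\varepsilon$. With probability tending to one, it is at most $-p(\mathsf h_\varepsilon-\varepsilon)$. Thus, for large $p$, at least $\frac12e^{p(\mathsf h_\varepsilon-\varepsilon)}$ functions $D_J$ vanish between $m$ and $m'$. We apply Step 2 and let $\varepsilon\to0$, noting that $e^{\mathsf h(a)}=(1+\alpha)\alpha^{-\alpha/(1+\alpha)}$. ∎

## 5 Convergence of the Monte Carlo approximation

### 5.1 Optimization problems with several solutions

In this subsection, $\mathcal F=\{f_\theta:\theta\in\Theta_p\}$ is a class of networks on $(0,\infty)$ of any depth, with a Lipschitz activation and $\gamma_p<\infty$. The map $\theta\mapsto f_\theta$ is Lipschitz for the norm $|f|_*=\sup_{x>0}|f(x)|/(1+x)$, so $\mathcal F$ is compact for this norm.

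The variable $X$ is lognormal, $Y$ is bounded, and $\operatorname{Var}(Y|X)>0$ almost surely. We again write $\psi(X)=\mathbb E[Y|X]$. Let $\mathcal S$ be the set of minimisers of $\|f-\psi\|$ over $\mathcal F$, and let $\hat f^M$ be any measurable minimiser of the sample criterion. For a bounded exercise value $\phi$, set
$$C_f=\phi(X)1_{\{\phi(X)\ge f(X)\}}+Y1_{\{\phi(X)<f(X)\}},\qquad\Psi_f=\mathbb E[C_f].$$
Let $V^M$ be the sample average of $C_f$, evaluated at $f=\hat f^M$.

That Gaussian fluctuations of the criterion select among tied minimisers is a familiar idea (see for instance Eltzner, 2020). Here every minimiser is selected infinitely often.

**Proposition 5.1.** *The sequence $\hat f^M$ converges in law to a variable whose support is $\mathcal S$. Almost surely, its set of limit points is $\mathcal S$. If $f\in\mathcal S$ and $\mu(f=\phi)=0$, then $\Psi_f$ is almost surely a limit point of $V^M$, and*
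$$\liminf_M\mathbb P(|V^M-\Psi_f|<\varepsilon)>0\qquad\text{for every }\varepsilon>0.$$

*Proof. Step 1.* Let $L_f=f(X)^2-2f(X)Y$, and let $\mathbb G_M(f)$ be $\sqrt M$ times its centred sample average. The variable $L_{f_\theta}$ is Lipschitz in $\theta$, with a square integrable constant. So $\mathbb G_M$ converges in law in $C(\mathcal F)$ to a centred Gaussian process $\mathbb G$ with the covariance of $L$ (van der Vaart, 1998, Example 19.7).

For $f\ne g$,
$$\operatorname{Var}(L_f-L_g)\ge4\,\mathbb E[(f-g)^2(X)\operatorname{Var}(Y|X)]>0.$$
A continuous Gaussian process on a compact metric space, whose increments all have positive variance, almost surely has a unique minimiser (Kim and Pollard, 1990, Lemma 2.6). Let $f^\infty$ be the minimiser of $\mathbb G$ on $\mathcal S$.

The sample minimisers are those of $\sqrt M\|f-\psi\|^2+\mathbb G_M(f)$. In a Skorokhod representation, they all converge to $f^\infty$. This gives the convergence in law. It also gives, for every open set $U$,
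$$\liminf_M\mathbb P(\text{all sample minimisers lie in }U)\ge\mathbb P(f^\infty\in U).\tag{7}$$

*Step 2.* The support of the law of $\mathbb G$ is the closure of its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). It therefore contains $f\mapsto\operatorname{Cov}(L_f,\zeta)$ for every square integrable $\zeta$. Taking $\zeta=u(X)(Y-\psi(X))$, with $u$ bounded, gives
$$f\mapsto-2\,\mathbb E[f(X)u(X)\operatorname{Var}(Y|X)].$$
By density, the support contains $f\mapsto-\langle f,\varphi\rangle$ for every $\varphi\in L^2(\mu)$.

Let $f_0\in\mathcal S$ and $\varphi=f_0-\psi$. All the elements of $\mathcal S$ are at the same distance from $\psi$. On $\mathcal S$, this function is therefore $\frac12\|f-f_0\|^2$ plus a constant. Every function uniformly close to it attains its minimum over $\mathcal S$ near $f_0$. Hence $f_0$ is in the support of $f^\infty$.

*Step 3.* If $U$ meets $\mathcal S$, the events in (7) occur infinitely often with positive probability. Each is symmetric in the first $M$ samples, so this probability is one by the Hewitt–Savage law. Using a countable base, we see that almost surely every element of $\mathcal S$ is a limit point. There are no others, by the uniform law of large numbers.

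Finally, $|g-f|_*\le\eta$ implies
$$|C_g-C_f|\le|\phi(X)-Y|\,1_{\{|\phi(X)-f(X)|\le\eta(1+X)\}}.$$
When $\mu(f=\phi)=0$, the mean of the right hand side tends to zero with $\eta$. The assertions on $V^M$ follow from (7), the previous paragraph and the ordinary strong law. ∎

### 5.2 Failure of the strong law of large numbers

We return to the put with one hidden layer.

**Theorem 5.2.** *Let $0<\alpha<1$, let $\bar K\in\mathcal C_p$, and let $\gamma_p$ be large and finite. There is a nonempty open interval of rates $r>0$ such that, for the put with strike $K=\bar Ke^{rT}$,*
$$\liminf_{M\to\infty}V^{p,M}<\limsup_{M\to\infty}V^{p,M}\qquad\text{almost surely}.$$
*Moreover, $V^{p,M}$ does not converge in probability to any constant. This holds for every choice of the sample minimisers.*

*Proof.* Let $f\ne g$ be two best networks, which do not depend on $r$. With $\phi=(k-x)_+$, we have $V^{p,M}=\bar KV^M$ and
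$$\Psi_f(k)=\mathbb E[Y]+\int_{\{f\le0\}}\big((k-x)_+-\psi\big)\,d\mu+\int_{\{0<f\le k-x\}}(k-x-\psi)\,d\mu.\tag{8}$$
By Proposition 5.1, it is enough to find an interval of values $k>1$ on which $\Psi_f(k)\ne\Psi_g(k)$ and $\mu(f=\phi)=\mu(g=\phi)=0$.

*Step 1: the exercise boundaries differ.* We call *lines* of $f$ the $p+1$ affine functions that it equals on its cells. Being convex, $f$ is their maximum. At the barycentre $\bar x$ of any cell, (4) and Jensen's inequality give
$$f(\bar x)>\psi(\bar x)>(1-\bar x)_+.\tag{9}$$
In particular, zero is not a line. So $\mu(f=\phi)=\mu(g=\phi)=0$, except for at most two values of $k$.

Each of $f$ and $g$ has a line that the other lacks. If all the lines which are not shared had slope $-1$, each function would have exactly one of them, and $f,g$ would be ordered. As they have the same mean by (4), they would be equal. We may therefore assume that $f$ has a line $\ell^*$, of slope different from $-1$, which is not a line of $g$.

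For a line $\ell(x)=c+\beta x$ with $\beta\ne-1$, let $b_\ell(k)=(k-c)/(1+\beta)$ be the solution of $\ell(b)=k-b$. We say that $\ell$ is *active* at $k$ if $b_\ell(k)$ lies in its cell and $\ell(b_\ell(k))>0$. By (9), $\ell^*$ is active on an open interval $U\subset(1,\infty)$.

*Step 2: the form of the prices.* Set
$$P_0(k)=\int_0^k(k-x)\,d\mu,\qquad P_\ell(k)=\operatorname{sign}(1+\beta)\int_0^{b_\ell(k)}(k-x-\psi)\,d\mu.$$
Outside a finite set of values of $k$, the first integral in (8) is locally an affine function of $k$, possibly plus $P_0$. The second is locally an affine function plus the sum of the $P_\ell$ over the active lines.

After shrinking $U$ and cancelling common terms, $\Psi_f-\Psi_g$ is thus an affine function plus a sum of distinct terms $\pm P_0$ or $\pm P_\ell$, one of which is $P_{\ell^*}$. Each term is analytic on an open half line containing $U$. The end point of this half line is $\ell(0)$ for $P_\ell$, and $0$ for $P_0$.

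*Step 3: there is no cancellation.* Suppose that $\Psi_f=\Psi_g$ on $U$. The identity between the terms then extends to the intersection of the half lines. Let $c$ be a finite end point of this intersection, and let $\Sigma$ be the sum of the terms whose half line ends at $c$. The other terms are analytic at $c$, so $\Sigma$ extends analytically across $c$.

Let $u=|k-c|\to0$. Since $\psi(x)=1-x+o(x)$ near zero, the terms of $\Sigma$ satisfy
$$|P_\ell(k)|\sim|k-1|\;\mu\big((0,u/|1+\beta|)\big),\qquad P_0(u)\sim\frac{s^2u}{|\log u|}\,\mu((0,u)),$$
the second being relevant only if $c=0$. By Mills' ratio, for $\lambda>0$,
$$\mu((0,u/\lambda))\sim C_\lambda\,u^{(\log\lambda)/s^2}\mu((0,u)),\qquad C_\lambda>0.$$
The lines in $\Sigma$ have the same intercept and the same sign of $1+\beta$, so their values of $|1+\beta|$ are distinct. The absolute ratio of any two terms therefore tends to $0$ or to $\infty$, and one term dominates.

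Thus $\Sigma$ is not identically zero near $c$, while it is $O(u^n)$ for every $n$. This contradicts analyticity. Hence the continuous function $\Psi_f-\Psi_g$ is nonzero on a subinterval of $U$. ∎

**Remark 5.3.** For every best network $f$, the value $\bar K\Psi_f$ is within $\bar K\|f-\psi\|\le\bar K\sqrt{E_{p-1}}$ of the true price. The gap between these limit points therefore vanishes as $p\to\infty$, in agreement with the error bounds recalled in the introduction. What fails is the existence of a limit in $M$ for a given $p$.

### 5.3 Deeper networks

If the payoff may be chosen, the same failure occurs at every depth. The first step below adapts the classical argument for the convexity of Chebyshev sets. For the lack of convexity of sets of networks, see Kainen et al. (1999) and Petersen et al. (2021).

**Proposition 5.4.** *Let the activation be the sigmoid, $\tanh$, the ReLU or a leaky ReLU. Fix any depth $L\ge2$, width $p\ge2$ and radius $0<\gamma_p<\infty$. There are bounded Lipschitz payoffs at $T_{N-1}$ and $T_N$ for which $V^{p,M}$ almost surely has no limit.*

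*Proof.* Here $X=S_{T_{N-1}}$. Let $(b_j)$ enumerate the tent functions with positive rational vertices, and let $\psi_j(X)=\mathbb E[b_j(S_T)|X]$. The $\psi_j$ span a dense subspace of $L^2(\mu)$, because Gaussian convolution is injective on finite signed measures.

*Step 1.* Suppose that every finite combination of the $\psi_j$ has a unique best approximation in $\mathcal F$. Let $\Pi_nf=(\langle f,\psi_j\rangle)_{j\le n}$. The function
$$\Gamma(a)=\max_{f\in\mathcal F}\big(2a\cdot\Pi_nf-\|f\|^2\big),\qquad a\in\mathbb R^n,$$
is then continuously differentiable, with gradient in $2\Pi_n\mathcal F$. For $f,g\in\mathcal F$, the function $\Gamma(a)-a\cdot\Pi_n(f+g)$ is bounded below, so its gradient takes arbitrarily small values. By compactness, $\Pi_n(f+g)/2\in\Pi_n\mathcal F$. Letting $n\to\infty$ shows that $\mathcal F$ is convex.

Keep one neuron per layer, with small weights. We find in $\mathcal F$ all the functions $\varsigma(ux+b)$ with $u,b$ small. Here $\varsigma$ either has a single kink, or is analytic and not a polynomial. Their span is infinite dimensional, as one sees by moving the kink or from the Taylor series. A convex $\mathcal F$ would thus contain simplices of every dimension. This is impossible for a Lipschitz image of $\Theta_p$.

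So some finite combination of tents, taken as the terminal payoff, has two best networks $f\ne g$. This payoff is nonzero because $0\in\mathcal F$. Hence it is not constant, and $\operatorname{Var}(Y|X)>0$.

*Step 2.* Exchanging $f$ and $g$ if needed, choose $c$ such that $\{f<c<g\}$ is nonempty and $\mu(f=c)=\mu(g=c)=0$. Let $b$ be a tent supported in this set, and take $\phi=c+\eta b$. For small $\eta\ge0$, the exercise regions do not depend on $\eta$ and ties have probability zero. The value $\Psi_f$ increases strictly with $\eta$, while $\Psi_g$ is constant. They differ for some $\eta$, and Proposition 5.1 applies. ∎

## 6 Conclusion

For the Black–Scholes put, the best spline with free knots is always unique. A network of the same width must also satisfy one of $2^p$ linear relations between its slopes. With the ReLU, the same relation is always the best one. With a leak, the best relation generically changes exponentially often as the strike moves, and these changes produce ties at which the law of large numbers can fail.

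Our results concern exact minimisers, regression on all the paths and, for the put, a large bound $\gamma_p$. They do not describe the iterates of a stochastic gradient method. For the particular value $\alpha=0.3$, we have proved that critical strikes exist at every large width, but we have not excluded that this value belongs to the countable exceptional set of the exponential bound. Whether uniqueness holds for ReLU networks at the earlier exercise dates also remains open.
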